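\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathrm{E}}

\title{Irreducible Designs in Probabilistic Causality:\\
When Distance-Type Tests Decide Selectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can a hypothesis of selective influences be decided by examining
parts of an experimental design, and when can it be decided by the
triangle inequality? By the Joint Distribution Criterion, selectivity
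amounts to the existence of a joint distribution with given marginals.
Dzhafarov and Kujala (2011) showed that their distance-type tests, which
are necessary conditions, need only be run on irreducible chains of factor
points. We answer both questions for all designs, completely crossed or
not, with unrestricted outputs. The minimal sets of factor points on which
the criterion can fail are exactly the \emph{irreducible sets}, those which
no part of a treatment exhausts or disconnects. Distance-type tests,
applied to groups of outputs, are necessary and sufficient for selectivity
exactly when every irreducible set is \emph{circular}. Tests applied to
single outputs are necessary and sufficient exactly when every irreducible
set is a chain; otherwise they miss a violation with three-valued outputs,
and three is the least number for which this is true.
\end{abstract}

\section{Introduction}\label{sec:intro}

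This paper concerns the ways of verifying a diagram of selective influences,
\begin{equation}\label{eq:diagram}
\boxed{\begin{array}{ccc}
\alpha_1&\cdots&\alpha_n\\
\downarrow&&\downarrow\\
A_1&\cdots&A_n
\end{array}}
\end{equation}
in which the $\alpha_i$ are experimental factors and the $A_i$ are random
outputs, possibly interdependent. The outputs are observed at certain
combinations of factor points, called treatments. According to the
\emph{Joint Distribution Criterion} (JDC), the diagram holds if and only if
one can attach a random variable to each factor point so that all these
variables are jointly distributed and those attached to any treatment have
the observed distribution.

Dzhafarov and Kujala (2011), henceforth DK, derive from JDC a class of
\emph{distance-type tests}. One chooses a distance between random variables
and a closed chain of factor points, and checks that one link of the chain
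is no longer than the others taken together. Their theorem on these tests
says that only \emph{irreducible} chains need be checked. It leaves two
questions. Is there a reduction of the same kind for JDC itself? And for
which designs does passing the tests prove selectivity?

We answer the first question in Theorem~\ref{thm:irr}, which reduces JDC to
irreducible \emph{sets} and shows that the reduction cannot be improved in
any design. We answer the second in Theorem~\ref{thm:main}, our main
result, for chains whose terms may be groups of factor points, and in
Theorem~\ref{thm:points} for the chains of single points used by DK.

\subsection{An illustration: Two small designs}\label{sub:illustration}

Consider first a $2\times3$ design. At the treatment
$\{1^\alpha,j^\beta\}$, $j=1,2,3$, let $A$ be uniform on $\{1,2,3\}$, and
let $B$ be $1$ if $A=j$ and $0$ otherwise. At each treatment
$\{2^\alpha,j^\beta\}$ let the distribution be
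\[
\begin{array}{c|cc}
&B=0&B=1\\\hline
A=0&5/12&1/12\\
A=1&1/4&1/4
\end{array}
\]
Every $2\times2$ part of this design satisfies JDC. Indeed, if the points
retained are $j^\beta$ and $k^\beta$, let $H_{2^\alpha}$ equal $1$ with
conditional probability $3/4$ when $H_{1^\alpha}\in\{j,k\}$, and never
otherwise. So no chain of factor points reveals anything amiss. Yet the
whole design violates JDC. The three events $H_{j^\beta}=1$ would partition
the sample space, giving $\Pr[H_{2^\alpha}=1]=3/4$ instead of $1/2$. (That
a $2\times3$ design can behave in this way was found by Pironio, 2014.)

Consider next four two-point factors, with the four treatments in which
exactly one factor is at its second point. Write $a,b,c,d$ for binary
outputs at $1^\alpha,1^\beta,1^\gamma,1^\delta$. Let any three of them be
uniformly distributed subject to having an even sum, and let the other
outputs be constant. This design has no irreducible chains, so the tests of
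DK are passed trivially. But the triangle inequality can also be applied to
functions of several outputs. With addition modulo $2$, selectivity would
imply
\[
\Pr[a+b\ne a+d]\le\Pr[a+b\ne c]+\Pr[c\ne a+d].
\]
Each term is observable, and the inequality reads $1/2\le0+0$.

It will follow from our results that tests of this wider kind detect every
violation of selectivity in the second design, whatever the outputs. In the
first design there are violations which none of them detects.

\subsection{History and related results}

JDC goes back to Suppes and Zanotti (1981) and Fine (1982), and was stated
for selective influences by Dzhafarov and Kujala (2010). Vorob'ev (1962)
determined the designs in which agreement of overlapping marginals is
enough for a joint distribution to exist: they are the acyclic ones.
Atserias and Kolaitis (2020) generalized his theorem, constructing
counterexamples from the parity equations of Tseitin (1968). We use
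Tseitin's idea too. What we need in addition is that the counterexample be
exactly reproducible once any one of its tables is dropped and, in the
noncircular case, along every chain.

Triangle inequalities were used to derive Bell inequalities by Santos
(1986), and to test selectivity by Kujala and Dzhafarov (2008); see also
Kurzy\'nski and Kaszlikowski (2013). Distances involving several outputs
appear in Raeisi, Kurzy\'nski, and Kaszlikowski (2015). Consistency along
cycles is also a standard relaxation for graphical models (e.g., Sontag,
Choe, \& Li, 2012). The sufficiency results closest to ours require some or
all outputs to be binary. They cover the $2\times2$ design (Fine, 1982; in
terms of distances, Dzhafarov \& Kujala, 2013), single cycles (Ara\'ujo et
al., 2013), series-parallel graphs (Barahona \& Mahjoub, 1986; Padberg,
1989), and $2\times k$ designs whose first output is binary (Pironio,
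2014).

The reduction of JDC to parts of a design has recently been studied for
completely crossed designs with fixed numbers of values. Suppose that there
are two factors, the first having $k\ge2$ points and an $m$-valued output.
Zambrini Cruzeiro and Gisin (2026) prove that it suffices to examine
\begin{equation}\label{eq:cutoff}
m^k-k(m-1)
\end{equation}
points of the second factor at a time, and that this number is sharp. Yang
and Qian (2026) obtain the corresponding sharp bound for more factors. Our
results go in a different direction: the set of treatments is arbitrary,
and the numbers of values are left free. Incompletely crossed designs are
essential to the theory, because they arise when DK's canonical
rearrangement brings a diagram with overlapping influences to the form
\eqref{eq:diagram}.

\subsection*{Plan of the paper}

Section~\ref{sec:basic} fixes the terminology. Section~\ref{sec:irr} deals
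with irreducible sets and constructs the systems that serve as
counterexamples. Section~\ref{sec:dist} determines what the tests on one
chain decide, and then classifies the designs in which such tests decide
selectivity. The longer proofs, and the extension to infinite designs, are
in the appendix. All distributions are taken to be known exactly.

\section{Basic Notions}\label{sec:basic}

\subsection{Designs and systems}

A \emph{design} consists of disjoint finite sets
$\alpha_1,\ldots,\alpha_n$, the \emph{factors}, and a nonempty set of
\emph{treatments}, each containing one point of every factor. We write $V$
for the set of all factor points and assume that each is used in some
treatment. A \emph{subtreatment} is any subset of a treatment, including
the empty one. Two distinct points are \emph{adjacent} if they form a
subtreatment. Paths and connectedness in a set $U\subseteq V$ refer to this
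relation restricted to $U$.

The output observed at a point $x$ takes values in a standard Borel space
$\A_x$, such as a countable set or $\mathbb R^N$. (If a common value set is
wanted for the points of a factor, one can add values of probability zero.)
Put $\A_S=\prod_{x\in S}\A_x$. A \emph{system} $P$ assigns a distribution
$P_S$ on $\A_S$ to every subtreatment $S$, in such a way that $P_{S'}$ is
the marginal of $P_S$ whenever $S'\subseteq S$. Thus complete marginal
selectivity is assumed throughout. A system is \emph{finite-valued} if all
$\A_x$ are finite.

\begin{defn}[Selectivity on a part of a design]
A system is \emph{selective on} a family $\LL$ of subtreatments if there
are jointly distributed random variables $H_x$ such that
$H_S=(H_x)_{x\in S}$ has distribution $P_S$ for every $S\in\LL$. It is
selective on a set $U\subseteq V$ if it is selective on the family of all
subtreatments contained in $U$. It is \emph{selective} if it is selective
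on $V$.
\end{defn}

By JDC, the last property is equivalent to the diagram \eqref{eq:diagram}.
We will often use the standard operation of \emph{gluing}: if distributions
for $(X,Y)$ and $(Y,Z)$ agree on $Y$, then both are marginals of one
distribution for $(X,Y,Z)$, obtained by making $X$ and $Z$ conditionally
independent given $Y$.

\subsection{Chains and tests}

If $S\cup S'$ is a subtreatment, let $P_{S,S'}$ denote the distribution of
the pair of restrictions $(a_S,a_{S'})$ when $a\sim P_{S\cup S'}$. A
\emph{chain} is a sequence of subtreatments $S_0\ldots S_l$, $l\ge2$, such
that all $S_{i-1}\cup S_i$ and also $S_0\cup S_l$ are subtreatments. Its
terms may overlap and repeat. It is a \emph{point chain} if each term has
at most one point. Following DK, an \emph{irreducible chain} is a cyclic
sequence of at least three distinct points, within which the subtreatments
with more than one point are exactly the consecutive pairs. We identify it
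with its set of points.

A \emph{pseudo-quasi-metric} (p.q.-metric) is a $[0,\infty]$-valued
function of two arguments which vanishes on the diagonal and satisfies the
triangle inequality. It need not be symmetric. A p.q.-metric $D$ for random
variables with values in a measurable space $\X$ is understood to depend
only on the joint distribution of its arguments, and to satisfy the
triangle inequality for all jointly distributed triples.

\begin{defn}[Distance-type tests]\label{def:test}
A \emph{distance-type test} on a chain $S_0\ldots S_l$ consists of such a
$D$ and measurable transformations $\tau_i:\A_{S_i}\to\X$. Put
$D_{ij}=D(\tau_i(X),\tau_j(Y))$, where $(X,Y)\sim P_{S_i,S_j}$. The system
\emph{passes} the test if
\begin{equation}\label{eq:chain}
D_{0l}\le D_{01}+D_{12}+\cdots+D_{l-1,l}.
\end{equation}
The test is \emph{elementary} if $\X$ is finite and $D(X,Y)=\E[d(X,Y)]$ for
a p.q.-metric $d$ on $\X$ with values in $[0,1]$. Its \emph{violation} is
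then the left side of \eqref{eq:chain} minus the right side.
\end{defn}

On point chains this includes the Minkowski, classification, and
information-based tests of DK, after arbitrary factor-point-specific
transformations.

\section{Irreducible Sets}\label{sec:irr}

\subsection{The criterion}

\begin{defn}[Irreducible sets and blocks]
A set $U\subseteq V$ is \emph{irreducible} if $U\setminus S$ is nonempty
and connected for every subtreatment $S$. The \emph{blocks} of a set $U$
are the maximal subtreatments contained in it. A family $\LL$ of
subtreatments \emph{covers} $U$ if every block of $U$ is contained in a
member of $\LL$.
\end{defn}

\begin{example}
Every irreducible chain is an irreducible set, and its blocks are its
consecutive pairs. The six points of a $2\times3$ design form an
irreducible set which is not a chain. So do the points
$1^\alpha,1^\beta,1^\gamma,1^\delta$ in the second design of
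Section~\ref{sub:illustration}; the blocks there are the four triples.\qed
\end{example}

\begin{thm}[Irreducible Sets]\label{thm:irr}
In any design:
\begin{enumerate}
\item[(a)] A system is selective if and only if it is selective on every
irreducible set.
\item[(b)] For every irreducible set $U$ there is a finite-valued system
which is selective on a family $\LL$ of subtreatments if and only if $\LL$
does not cover $U$.
\end{enumerate}
\end{thm}

Part (a) is the familiar combination of gluing with decomposition by
separators (Vorob'ev, 1962; Tarjan, 1985; Leimer, 1993). To prove it, let
$U$ be a minimal set on which a system is not selective. Then $U$ is not a
subtreatment. Suppose that $U\setminus S$ is disconnected for some
subtreatment $S$, which we may take inside $U$, and let $C$ be one of its
components. The sets $C\cup S$ and $U\setminus C$ are proper subsets of $U$
with intersection $S$, and every subtreatment in $U$ lies in one of them.
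Gluing their joint distributions along $H_S$ makes the system selective on
$U$, a contradiction. Hence $U$ is irreducible, and (a) follows.

The substance of the theorem is (b), which we prove next.

\subsection{Parity systems}\label{sub:parity}

Fix an irreducible set $U$. Let $\B$ be the set of its blocks, and $\B_x$
the set of blocks containing $x$. We work in the vector space
$\mathbb F_2^{\B}$, with unit vectors $e_F$, $F\in\B$. Let $W$ be the
subspace of \emph{even} vectors, those with an even number of ones. Define
\[
\A_x=\{a\in W: a(F)=0\text{ for all }F\notin\B_x\},
\qquad
W_S=\sum_{x\in U\setminus S}\A_x .
\]
In particular, $\A_x=\{0\}$ for $x\notin U$.

\begin{lem}\label{lem:span}
Every point of $U$ lies in at least two blocks, and there are at least
three blocks. For every subtreatment $S\subseteq U$,
\[
W_S=\begin{cases}
\{c\in W:c(S)=0\}&\text{if $S$ is a block},\\
W&\text{otherwise}.
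\end{cases}
\]
\end{lem}

\begin{proof}
If $x$ belonged to a single block $F$, it would be isolated in
$U\setminus(F\setminus\{x\})$. This set also contains
$U\setminus F\ne\emptyset$, contrary to irreducibility. If there were only
two blocks, both would therefore equal $U$, which is impossible.

Let $F$ be a block. All vectors of $W_F$ vanish at $F$. Any two other
blocks $G,G'$ contain points outside $F$, so there is a path
$x_0,\ldots,x_r$ in $U\setminus F$ with $x_0\in G$ and $x_r\in G'$. Put
$G_0=G$, $G_{r+1}=G'$, and choose blocks $G_i\supseteq\{x_{i-1},x_i\}$ for
$1\le i\le r$. Then $e_{G_i}+e_{G_{i+1}}\in\A_{x_i}$ for $0\le i\le r$, and
summation gives $e_G+e_{G'}\in W_F$. These vectors span
$\{c\in W:c(F)=0\}$.

If $S$ is a proper subset of a block $F$, take $x\in F\setminus S$ and
another block $G\ni x$. Then $W_S$ contains both $W_F$ and $e_F+e_G$, so it
equals $W$.
\end{proof}

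For $b\in\mathbb F_2^{\B}$ and a subtreatment $S\subseteq U$, let $P^b_S$
be the uniform distribution on
\begin{equation}\label{eq:parity}
Z_S=\begin{cases}
\bigl\{a\in\A_S:\sum_{x\in S}a_x(S)=b(S)\bigr\}&\text{if $S$ is a block},\\
\A_S&\text{otherwise}.
\end{cases}
\end{equation}
For other subtreatments $S$, use $P^b_{S\cap U}$, with zero outputs outside
$U$. When $b$ is odd, we call $P^b$ a \emph{parity system} on $U$.

\begin{proof}[Proof of Theorem~\ref{thm:irr}(b)]
For $c\in W$, let $H^c$ be uniformly distributed on the solutions of
$\sum_{x\in U}a_x=c$, $a_x\in\A_x$. Solutions exist because
$W_\emptyset=W$. An affine map carries a uniform distribution to the
uniform distribution on its image. Hence, for a subtreatment
$S\subseteq U$, the vector $H^c_S$ is uniform on
\[
\Bigl\{a\in\A_S:\ c+\sum_{x\in S}a_x\in W_S\Bigr\}.
\]
By Lemma~\ref{lem:span}, this says that $H^c_S\sim P^c_S$.

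Now let $b$ be odd. For any block $F$ the vector $b+e_F$ is even, and
$H^{b+e_F}$ reproduces $P^b_S$ for all subtreatments $S$ that do not
contain $F$. A subtreatment contains at most one block, so it and all its
subsets are reproduced by a single such vector. Thus $P^b$ is a system, and
it is selective on every family that does not cover $U$.

If $H$ reproduced $P^b$ on a family covering $U$, then
$\sum_{x\in U}H_x=b$ would hold almost surely, by \eqref{eq:parity}. But
the left side is even and the right side is odd.
\end{proof}

\subsection{Two consequences}

The theorem settles at once the adequacy of every procedure that applies
JDC to parts of a design.

\begin{cor}\label{cor:parts}
Let $\LL_1,\ldots,\LL_r$ be families of subtreatments. Selectivity on each
$\LL_j$ implies selectivity, for all systems, if and only if every
irreducible set is covered by some $\LL_j$. Moreover, a collection of
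subsets of $V$ is the collection of minimal sets on which some system is
not selective if and only if its members are irreducible and none contains
another.
\end{cor}

\begin{proof}
The first statement follows from the two parts of Theorem~\ref{thm:irr}.
Necessity in the second was shown in the proof of part (a). For
sufficiency, take the independent product of parity systems on the given
sets. It is selective on a set $U'$ exactly when each of its components is,
that is, when $U'$ contains none of the given sets.
\end{proof}

The case $r=0$ is a form of Vorob'ev's theorem: marginal selectivity
suffices exactly when there are no irreducible sets.

For given finite value sets, the selective systems form a polytope, whose
facets are the irredundant inequalities behind DK's Linear Feasibility
Test. Say that a facet \emph{involves} a point $x$ if its inequality cannot
be written in terms of the $P_S$ with $x\notin S$.

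\begin{cor}
A design with at least two treatments has, for some finite value sets, a
facet involving every factor point if and only if $V$ is irreducible.
\end{cor}

\begin{proof}
If $V$ is not irreducible, split it into two proper subsets as in the proof
of Theorem~\ref{thm:irr}(a). Within its affine hull, the polytope is
described by the inequalities for these two subsets, so every facet is
given by one of them.

If $V$ is irreducible, take a parity system on it and three distinct blocks
$F,G,G'$. Comparing the two sides on each block gives
\[
2P^b=P^{b+e_F}+P^{b+e_G}+P^{b+e_{G'}}-P^{b+e_F+e_G+e_{G'}}.
\]
So $P^b$ lies in the affine hull of the polytope and violates some facet
inequality. For any point $x$ and any block $F\ni x$, the selective system
$P^{b+e_F}$ satisfies this inequality and agrees with $P^b$ on all $S$ with
$x\notin S$. Hence the facet involves $x$.
\end{proof}

\begin{rem}
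The numbers of values in Theorem~\ref{thm:irr}(b) cannot be bounded
independently of the design. By \eqref{eq:cutoff}, if an $m$-valued system
in a $2\times k$ design is nonselective but selective on every proper
subset, then $k\le(m-1)^2+1$.
\end{rem}

\section{Distance-Type Tests as Criteria}\label{sec:dist}

\subsection{What one chain decides}

Given a chain $S_0\ldots S_l$, call a random vector $(X_0,\ldots,X_l)$
\emph{admissible} if $(X_{i-1},X_i)\sim P_{S_{i-1},S_i}$ for
$i=1,\ldots,l$. Admissible vectors exist by gluing. The \emph{error} of
such a vector is the total variation distance (the largest difference
between the probabilities of an event) between the distribution of
$(X_0,X_l)$ and $P_{S_0,S_l}$. An admissible vector with zero error is a
\emph{coupling} of the chain.

\begin{thm}[Tests on One Chain]\label{thm:one}
For every system and every chain, the minimum error of an admissible vector
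exists and equals the supremum of the violations of the elementary tests on
the chain. The following are equivalent: all tests on the chain are passed;
all elementary tests on it are passed; the chain has a coupling.
\end{thm}

The proof, given in Appendix~\ref{app:one}, turns a solution of a dual
linear program into a shortest-path distance.

Note that a point may leave a chain and return to it later. A coupling need
not give it the same value on the two occasions. This is what limits the
power of the tests, even on chains that pass through every treatment.

\subsection{Circular sets}

\begin{defn}[Circular sets]
A set of factor points is \emph{circular} if its blocks can be arranged
around a circle so that, for each of its points, the blocks containing that
point are consecutive.
\end{defn}

\begin{example}
Irreducible chains are circular. So is the set
$\{1^\alpha,1^\beta,1^\gamma,1^\delta\}$ of
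Section~\ref{sub:illustration}, because each of its points lies in all
blocks but one. It is the only irreducible set of its design: its proper
subsets are subtreatments, and each of the remaining points belongs to just
one treatment (see Lemma~\ref{lem:span}).\qed
\end{example}

\begin{thm}[Distance-Type Criterion]\label{thm:main}
For any design the following are equivalent:
\begin{enumerate}
\item[(i)] every irreducible set is circular;
\item[(ii)] a system is selective if and only if it passes all
distance-type tests;
\item[(iii)] statement (ii) holds for finite-valued systems.
\end{enumerate}
If (i) holds, the elementary tests on one fixed chain for each maximal
irreducible set suffice. If (i) fails, there is a nonselective system that
passes all distance-type tests and has at most $2^{t(x)-1}$ values at each
point $x$, where $t(x)$ is the number of treatments containing $x$.
\end{thm}

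\begin{proof}
A selective system passes all tests, since $X_i=H_{S_i}$ is a coupling of
any chain.

Let $U$ be irreducible and circular, with blocks $F_0,\ldots,F_l$ in
circular order. Put $S_i=F_i\cap F_{i+1}$, with indices modulo $l+1$. By
Lemma~\ref{lem:span}, $l\ge2$ and every point of $F_i$ lies in another
block, hence in a neighboring one. So $S_{i-1}\cup S_i=F_i$, and
$S_0\ldots S_l$ is a chain. If its elementary tests are passed, it has a
coupling, by Theorem~\ref{thm:one}. Cyclically consecutive terms of a
coupling agree almost surely at their common points. For each $x\in U$ the
indices $i$ with $x\in S_i$ form a nonempty arc of the circle, so all
corresponding $X_i$ give $x$ the same value. Call it $H_x$. Then
$H_{F_i}\sim P_{F_i}$ for all $i$, and the system is selective on $U$.
Together with Theorem~\ref{thm:irr}(a), this proves that (i) implies (ii),
with one chain for each maximal irreducible set.

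Clearly (ii) implies (iii). If (i) fails, take a parity system on a
noncircular irreducible set. It is not selective, and it has at most
$2^{t(x)-1}$ values at $x$. By Lemma~\ref{lem:main} in the appendix, every
chain has a coupling for this system. So it passes all tests, and (iii)
fails.
\end{proof}

\begin{rem}
Condition (i) can be checked without listing the irreducible sets. Split
$V$ repeatedly, as in the proof of Theorem~\ref{thm:irr}(a), until every
piece is irreducible or a subtreatment. Each irreducible set remains inside
some piece. A subset of a circular set is circular: for each of its blocks
choose a block of the larger set containing it, and keep the order of the
chosen blocks. It is therefore enough to check the pieces, which is an
instance of the circular-ones problem (Tucker, 1971; Booth \& Lueker,
1976).
\end{rem}

\subsection{Chains of single factor points}

We now return to the chains used by DK. The next lemma is the counterpart,
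for couplings, of their theorem on distance-type tests, and it is proved by
their method of splitting a chain.

\begin{lem}\label{lem:points}
Every point chain has a coupling if and only if the system is selective on
every irreducible chain.
\end{lem}

\begin{proof}
For an irreducible chain, having a coupling is the same as selectivity on
it. For a general point chain we use induction on $l$. Suppose that
$S_i\cup S_j$ is a subtreatment for some $i<j$ that are not cyclically
consecutive. Then $S_i\ldots S_j$ and $S_0\ldots S_iS_j\ldots S_l$ are
shorter chains, and their couplings can be glued along $(X_i,X_j)$. If
$l=2$ and $S_0\cup S_1\cup S_2$ is a subtreatment, its distribution
provides a coupling. One of these cases occurs whenever a term is empty or
two terms are equal. If neither occurs, the chain is irreducible.
\end{proof}

\begin{thm}[Point-Chain Criterion]\label{thm:points}
For any design the following are equivalent:
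\begin{enumerate}
\item[(i)] every irreducible set is an irreducible chain;
\item[(ii)] a system is selective if and only if it passes all
distance-type tests on point chains;
\item[(iii)] statement (ii) holds for systems whose outputs have at most
three values.
\end{enumerate}
\end{thm}

That (i) implies (ii) follows from Theorems~\ref{thm:irr}(a) and
\ref{thm:one}, and (ii) implies (iii) trivially. The remaining implication
is Lemma~\ref{lem:three} in the appendix.

Three cannot be replaced with two in (iii). The $2\times3$ design violates
(i), but with binary outputs all its nontrivial facets come from
$2\times2$ parts (Pironio, 2014, Theorem~1), so selectivity on those parts
is sufficient.

\subsection{Completely crossed designs}

\begin{cor}
Let all combinations of factor points be treatments, let $U\subseteq V$, and
put $k_i=|U\cap\alpha_i|$. Then $U$ is irreducible if and only if at least
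two of the $k_i$ exceed $1$. An irreducible $U$ is circular if and only if
exactly two of the $k_i$ exceed $1$, and both equal $2$.
\end{cor}

\begin{proof}
If two of the $k_i$ exceed $1$, then every $U\setminus S$ meets at least
two factors and is connected. Otherwise a suitable subtreatment leaves
either nothing or several points of one factor.

Let $U$ be irreducible and circular. For each $i$ with $k_i>1$, the arcs
$\B_x$, $x\in U\cap\alpha_i$, partition the circle and cut it in $k_i$
places. Neighboring blocks differ in some factor, so every gap between
blocks is such a cut. Hence $\prod k_i\le\sum k_i$, both taken over the
$k_i>1$. This leaves only two factors with two points each, and in that
case the order $11,12,22,21$ is circular.
\end{proof}

Thus, for arbitrary outputs, point chains decide selectivity in the
$2\times2$ design. If one adds a third output that is supposed to be
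influenced by nothing (a one-point factor), point chains no longer suffice,
but general chains do. In the $2\times3$ and $2\times2\times2$ designs even
general chains do not.

\section{Conclusion}

The irreducible chains of Dzhafarov and Kujala are the simplest members of
a larger family. The irreducible sets are exactly the places where
selectivity can first fail, and failures can be placed on them
independently. The triangle inequality detects every failure on an
irreducible set if its blocks can be arranged around a circle. Otherwise a
single finite-valued system escapes all distances, all transformations, and
all chains. One can therefore tell from the list of treatments alone
whether distance-type tests are capable of establishing selectivity.

For point chains we have found the least number of output values at which
the classification takes its final form. For general chains we have only
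the bound $2^{t(x)-1}$. We do not know whether it can be replaced with a
constant in Theorem~\ref{thm:main}.

\appendix
\section{Proofs and Generalization to Arbitrary Sets}

\subsection{Tests on one chain}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For an admissible vector and any test, the triangle inequality gives
\[
D(\tau_0(X_0),\tau_l(X_l))\le D_{01}+\cdots+D_{l-1,l}.
\]
For a coupling the left side is $D_{0l}$, so all tests are passed. For an
elementary test the left side differs from $D_{0l}$ by at most the error,
so no violation exceeds any error. Let $v$ be the supremum of the
violations; taking $d=0$ shows that $v\ge0$. It remains to find an
admissible vector with error at most $v$.

Suppose first that the value sets are finite. The admissible distributions
$Q$ then form a nonempty polytope. Let $\delta$ be the least error. By the
minimax theorem there is $g:\A_{S_0}\times\A_{S_l}\to[0,1]$ with
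\[
\delta=\E_P[g]-\max_Q\E_Q[g(X_0,X_l)],
\]
where $\E_P$ refers to the prescribed distribution of the relevant pair. By
linear programming duality the maximum equals $\sum_{i=1}^l\E_P[f_i]$ for
some real functions $f_i$ satisfying
\begin{equation}\label{eq:dual}
g(a_0,a_l)\le\sum_{i=1}^l f_i(a_{i-1},a_i)
\quad\text{for all }a_0,\ldots,a_l.
\end{equation}

These functions can be made nonnegative. Put $p_0=0$ and
$p_i(a')=\min_a\{p_{i-1}(a)+f_i(a,a')\}$. Then $p_l\ge0$ by
\eqref{eq:dual}. Replace $f_i(a,a')$ with $f_i(a,a')+p_{i-1}(a)-p_i(a')$
for $i<l$, and $f_l(a,a')$ with $f_l(a,a')+p_{l-1}(a)$. The new functions
are nonnegative. The sum in \eqref{eq:dual} is unchanged, and hence so is
$\sum_i\E_P[f_i]$, which is its expectation under any admissible
distribution.

Let $\X$ be the disjoint union of the $l+1$ sets $\A_{S_i}$, with
inclusions $\tau_i$. Draw an arc of length $f_i(a,a')$ from each $a$ in the
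$(i-1)$st set to each $a'$ in the $i$th. Let $d$ be the minimum of $1$ and
the directed shortest-path distance. This is a p.q.-metric. It is at most
$f_i$ on the arcs, and $d(a_0,a_l)\ge g(a_0,a_l)$ by \eqref{eq:dual}. The
violation of this test is at least $\delta$, so $\delta\le v$.

In general, identify each $\A_{S_i}$ with a Borel subset of $[0,1]$, and
round its values down to multiples of $1/k$. The finite argument used only
pair distributions with matching marginals, so it applies to the rounded
pairs. Their elementary tests are also elementary tests of the original
chain. We obtain distributions $Q_k$ on $[0,1]^{l+1}$ that are admissible
for the rounded pairs and have errors at most $v$. Let $Q$ be the weak
limit of a subsequence. The rounded pair distributions converge weakly to
the original ones, so $Q$ is admissible. Total variation distance is
jointly lower semicontinuous under weak convergence, so the error of $Q$ is
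at most $v$.
\end{proof}

\subsection{Chains in parity systems}

In a \emph{tournament}, exactly one of any two distinct elements
\emph{beats} the other. A \emph{module} is a set $M$ such that each element
outside $M$ either beats all of $M$ or is beaten by all of $M$. The
following fact is known from the theory of modular decomposition (McConnell
\& de Montgolfier, 2005; cf.\ McConnell, 2004). We include a proof.

\begin{lem}\label{lem:tournament}
A finite tournament has a linear order in which every module is an
interval.
\end{lem}

\begin{proof}
We prove by induction that, in addition, every set whose members beat all
nonmembers is an initial segment. Choose an element $v$. Let $L$ consist of
the elements that beat $v$, and $R$ of those beaten by $v$. Order $L$ and
$R$ by induction, and list $L$, then $v$, then $R$.

Let the members of $N$ beat all nonmembers. If $v\notin N$, then
$N\subseteq L$ and $N$ is initial in $L$. If $v\in N$, then $L\subseteq N$
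and $N\cap R$ is initial in $R$.

Let $M$ be a module. If $v\notin M$, then $M$ is a module within $L$ or
within $R$. If $v\in M$, then $L\setminus M$ beats all of $M$, and all of
$M$ beats $R\setminus M$. So $L\setminus M$ is initial in $L$ and $R\cap M$
is initial in $R$, which makes $M$ an interval.
\end{proof}

\begin{lem}\label{lem:main}
Let $P^b$ be a parity system on an irreducible set $U$. If some chain has
no coupling, then $U$ is circular.
\end{lem}

\begin{proof}
We use the notation of Section~\ref{sub:parity}. The outputs outside $U$
are constant, so we may intersect the terms of the chain $S_0\ldots S_l$
with $U$. Put $R_i=S_{i-1}\cup S_i$ for $1\le i\le l$, and
$R_0=R_{l+1}=S_l\cup S_0$.

\emph{Step 1: an unsolvable linear system.}
Consider the sequences $(a^0,\ldots,a^{l+1})$ such that $a^i\in Z_{R_i}$,
$a^{l+1}=a^0$, and $a^i,a^{i+1}$ agree on $R_i\cap R_{i+1}$. They form an
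affine space, possibly empty. If it projected onto every $Z_{R_i}$, its
uniform distribution would have the marginals $P^b_{R_i}$, and the
restrictions $X_i=a^i_{S_i}$ would form a coupling. So, after a cyclic
renumbering, there is $a^*\in Z_{R_0}$ with which no such sequence begins.

A \emph{run} of a point $x\in U$ is a maximal interval
$I\subseteq\{0,\ldots,l+1\}$ such that $x\in R_i$ for all $i\in I$. It is
\emph{inner} if it contains neither $0$ nor $l+1$. Introduce an unknown
$a_{x,I}\in\A_x$ for each inner run of each point, and put $a_{x,I}=a^*_x$
for the other runs. By the choice of $a^*$, the equations
\begin{equation}\label{eq:runs}
\sum_{(x,I):\ i\in I}a_{x,I}(R_i)=b(R_i)
\qquad(1\le i\le l,\ R_i\in\B)
\end{equation}
have no solution. Hence, for some set $J$ of their indices, the sum of the
equations indexed by $J$ reads $0=1$.

\emph{Step 2: every block is used an odd number of times.}
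Put $\nu=\sum_{i\in J}e_{R_i}$ and $\nu_I=\sum_{i\in J\cap I}e_{R_i}$. With
the standard bilinear form on $\mathbb F_2^{\B}$, the sum of the chosen
equations is
$\sum_{(x,I)}\langle a_{x,I},\nu_I\rangle=\langle b,\nu\rangle$. Since the
unknowns cancel,
\begin{equation}\label{eq:inner}
\nu_I\perp\A_x\quad\text{for every inner run $I$ of $x$}.
\end{equation}
A vector $a\in\A_x$ vanishes at the blocks not containing $x$, so
$\langle a,\nu\rangle$ is the sum of $\langle a,\nu_I\rangle$ over all runs
$I$ of $x$. This has two consequences. First, the constant term of the
summed equation gives
\begin{equation}\label{eq:constant}
\Bigl\langle b+\sum_{x\in R_0}a^*_x,\ \nu\Bigr\rangle=1.
\end{equation}
Second, $\nu\perp\A_x$ for $x\in U\setminus R_0$, because all runs of such
a point are inner. Thus $\nu\perp W_{R_0}$. By Lemma~\ref{lem:span}, $\nu$
is constant on the blocks other than $R_0$.

If this constant were $0$, then either $\nu=0$, or $R_0$ is a block and
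$\nu=e_{R_0}$. Both cases contradict \eqref{eq:constant}, the latter
because $a^*\in Z_{R_0}$. So the constant is $1$. If $R_0$ is a block with
$\nu(R_0)=0$, add the index $0$ to $J$; this does not affect
\eqref{eq:inner}. Now every block occurs an odd number of times among the
$R_i$, $i\in J$.

\emph{Step 3: an identity for four blocks.}
For distinct blocks $F,G$, let $o(F,G)\in\mathbb F_2$ be the parity of the
number of pairs $i<j$ in $J$ with $R_i=F$ and $R_j=G$. By Step 2,
\begin{equation}\label{eq:anti}
o(F,G)+o(G,F)=1.
\end{equation}
Fix $x\in U$ and distinct $F,F'\in\B_x$. For an index $j$ with
$x\notin R_j$, consider the parity of the number of $i\in J$ such that
$i<j$ and $R_i\in\{F,F'\}$. Between two such indices $j$, the occurrences
of $x$ form whole inner runs. Each run contributes an even number, by
\eqref{eq:inner} applied to $e_F+e_{F'}\in\A_x$. So the parity has the same
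value $\kappa$ for all these $j$. Summing over the occurrences of a block
$G\notin\B_x$, which are odd in number, gives $o(F,G)+o(F',G)=\kappa$.
Consequently
\begin{equation}\label{eq:four}
o(F,G)+o(F',G)+o(F,G')+o(F',G')=0
\end{equation}
whenever $F,F'\in\B_x$ and $G,G'\notin\B_x$. By \eqref{eq:anti}, the same
is true with $\B_x$ and its complement interchanged.

\emph{Step 4: the circular order.}
Fix a block $F_*$. As in Tucker's (1971) reduction of circular orders to
linear ones, let $M_x$ be whichever of $\B_x$ and $\B\setminus\B_x$ omits
$F_*$. On $\B\setminus\{F_*\}$, say that $F$ beats $G$ if
\[
o(F,G)+o(F,F_*)+o(G,F_*)=1.
\]
By \eqref{eq:anti} this is a tournament. By \eqref{eq:four} with $G'=F_*$,
every $M_x$ is a module. Take the order of Lemma~\ref{lem:tournament},
append $F_*$, and close it into a circle. Each $M_x$ is an arc, and so is
its complement. Hence every $\B_x$ is an arc.
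\end{proof}

\subsection{Point chains and three-valued outputs}

Call two disjoint sets of points \emph{adjacent} if some point of one is
adjacent to some point of the other.

\begin{lem}\label{lem:structure}
An irreducible set $U$ which is not an irreducible chain contains disjoint
nonempty connected sets of one of the following kinds:
\begin{enumerate}
\item[(I)] $r\ge4$ pairwise adjacent sets, such that no subtreatment meets
all of them;
\item[(II)] five sets, forming a group of two and a group of three, such
that two sets are adjacent exactly when they are in different groups.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that the points of $U$ are pairwise adjacent. Since $U$ is neither
a subtreatment nor an irreducible chain, $|U|\ge4$, and its singletons give
(I).

Otherwise take two nonadjacent points, and an inclusion-minimal set $K$ of
other points separating them in $U$. Let $C,C'$ be their components in
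$U\setminus K$. By minimality, every point of $K$ has neighbors in both $C$
and $C'$. By irreducibility, $K$ is not a subtreatment.

We can arrange that $|K|\ge3$. If $|K|<3$, then $K$ consists of two
nonadjacent points. Shortest paths between them through $C$ and through
$C'$ form a chordless cycle $\Gamma$ with at least four points. It is an
irreducible chain, so $\Gamma\ne U$. Take a component of
$U\setminus\Gamma$, and let $N$ be the set of its neighbors in $\Gamma$. If
the points of $N$ were pairwise adjacent, then $|N|\le2$, and $N$ would be
a subtreatment separating this component from $\Gamma\setminus N$. So $N$
contains two nonadjacent points. They are joined by three internally
disjoint paths, two in $\Gamma$ and one through the component. Starting
with these two points, we get $|K|\ge3$.

If the points of $K$ are pairwise adjacent, then $C$ and the singletons of
$K$ give (I). Otherwise take nonadjacent $x,y\in K$ and a third point
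$z\in K$. If $z$ is adjacent to neither, then $C,C'$ and
$\{x\},\{y\},\{z\}$ give (II). If $z$ is adjacent to $x$, say, then
\[
C,\quad\{x\},\quad\{z\},\quad C'\cup\{y\}
\]
are connected and pairwise adjacent. A subtreatment meeting all four would
contain $x$, hence omit $y$, and so would meet both $C$ and $C'$. This is
impossible, so we have (I).
\end{proof}

\begin{lem}\label{lem:three}
If some irreducible set is not an irreducible chain, there is a
nonselective system, with at most three values at each point, for which
every point chain has a coupling.
\end{lem}

\begin{proof}
Let $C_1,\ldots,C_r$ be the sets of Lemma~\ref{lem:structure}. For a
subtreatment $S$ put $\pi(S)=\{j:S\cap C_j\ne\emptyset\}$. The sets
$\pi(S)$ form a family closed under taking subsets. The notions of system,
chain, and coupling, as well as Lemma~\ref{lem:points}, apply unchanged
with this family in place of the subtreatments. We first construct on it a
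nonselective system $Q$ that is selective on every irreducible chain.

In case (II) the family is that of a $2\times3$ design, and the first
example of Section~\ref{sub:illustration} serves as $Q$.

In case (I), for each proper subset $J$ of $\{1,\ldots,r\}$, let $Q_J$ give
probability $1/(r-1)$ to each unit vector of $\{0,1\}^J$ and the remaining
probability to the zero vector. These distributions agree on overlaps, and
every $\pi(S)$ is a proper subset. All pairs are adjacent, so an
irreducible chain has three elements. It is thus a proper subset, and $Q$
is selective on it. But a joint distribution for all $r$ variables would
contain $r$ almost surely disjoint events of probability $1/(r-1)$ each,
which is impossible.

Now define $P_S$ by drawing $Y\sim Q_{\pi(S)}$, giving the value $Y_j$ to
all points of $S\cap C_j$, and giving the value $0$ to the other points of
$S$. This is a system. The map $\pi$ takes point chains to point chains.
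The latter have couplings by Lemma~\ref{lem:points}, and the same
assignment of values turns them into couplings for $P$. If $P$ were
selective, the variables $H_x$ would agree almost surely at adjacent points
of each $C_j$, and hence throughout $C_j$. Their common values would make
$Q$ selective, a contradiction.
\end{proof}

\subsection{Arbitrary sets of factors and factor points}

Theorem~\ref{thm:irr} and the equivalences in Theorems~\ref{thm:main} and
\ref{thm:points} hold for infinite designs too, if subtreatments and
irreducible sets are required to be finite and the outputs remain standard
Borel. The counterexamples are constant outside a finite set, and the
distribution at a treatment is determined by its finite marginals. So we
only need to show that selectivity on all finite sets implies selectivity.

Identify each $\A_x$ with a Borel subset of $[0,1]$. The Radon probability
measures on $[0,1]^V$ form a weak* compact set. For each finite
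subtreatment $S$, those with marginal $P_S$ form a closed subset. By
assumption any finitely many of these subsets intersect, so all of them do.
Under a measure in their intersection, the coordinate at $x$ lies in $\A_x$
almost surely. Replacing its values outside $\A_x$ with a fixed element of
$\A_x$ gives the required $H_x$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}
\newcommand{\refitem}{\par\hangindent=15pt\hangafter=1}

\refitem Ara\'ujo, M., Quintino, M.T., Budroni, C., Terra Cunha, M., \&
Cabello, A. (2013). All noncontextuality inequalities for the $n$-cycle
scenario. \emph{Physical Review A}, 88, 022118.

\refitem Atserias, A., \& Kolaitis, P.G. (2020). Consistency, acyclicity,
and positive semirings. arXiv:2009.09488.

\refitem Barahona, F., \& Mahjoub, A.R. (1986). On the cut polytope.
\emph{Mathematical Programming}, 36, 157--173.

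\refitem Booth, K.S., \& Lueker, G.S. (1976). Testing for the consecutive
ones property, interval graphs, and graph planarity using PQ-tree
algorithms. \emph{Journal of Computer and System Sciences}, 13, 335--379.

\refitem Dzhafarov, E.N., \& Kujala, J.V. (2010). The Joint Distribution
Criterion and the Distance Tests for selective probabilistic causality.
\emph{Frontiers in Psychology}, 1, 151.

\refitem Dzhafarov, E.N., \& Kujala, J.V. (2011). Selectivity in
probabilistic causality: Drawing arrows from inputs to stochastic outputs.
arXiv:1108.3074.

\refitem Dzhafarov, E.N., \& Kujala, J.V. (2013). Order-distance and other
metric-like functions on jointly distributed random variables.
\emph{Proceedings of the American Mathematical Society}, 141, 3291--3301.

\refitem Fine, A. (1982). Hidden variables, joint probability, and the Bell
inequalities. \emph{Physical Review Letters}, 48, 291--295.

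\refitem Kujala, J.V., \& Dzhafarov, E.N. (2008). Testing for selectivity
in the dependence of random variables on external factors. \emph{Journal of
Mathematical Psychology}, 52, 128--144.

\refitem Kurzy\'nski, P., \& Kaszlikowski, D. (2013). The triangle
principle: A new approach to non-contextuality and local realism.
arXiv:1309.6777.

\refitem Leimer, H.-G. (1993). Optimal decomposition by clique separators.
\emph{Discrete Mathematics}, 113, 99--123.

\refitem McConnell, R.M. (2004). A certifying algorithm for the
consecutive-ones property. \emph{Proceedings of the 15th ACM-SIAM Symposium
on Discrete Algorithms}.

\refitem McConnell, R.M., \& de Montgolfier, F. (2005). Linear-time modular
decomposition of directed graphs. \emph{Discrete Applied Mathematics}, 145,
198--209.

\refitem Padberg, M. (1989). The Boolean quadric polytope: Some
characteristics, facets and relatives. \emph{Mathematical Programming}, 45,
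139--172.

\refitem Pironio, S. (2014). All CHSH polytopes. arXiv:1402.6914.

\refitem Raeisi, S., Kurzy\'nski, P., \& Kaszlikowski, D. (2015). Entropic
tests of multipartite nonlocality and state-independent contextuality.
\emph{Physical Review Letters}, 114, 200401.

\refitem Santos, E. (1986). The Bell inequalities as tests of classical
logic. \emph{Physics Letters A}, 115, 363--365.

\refitem Sontag, D., Choe, D.K., \& Li, Y. (2012). Efficiently searching
for frustrated cycles in MAP inference. arXiv:1210.4902.

\refitem Suppes, P., \& Zanotti, M. (1981). When are probabilistic
explanations possible? \emph{Synthese}, 48, 191--199.

\refitem Tarjan, R.E. (1985). Decomposition by clique separators.
\emph{Discrete Mathematics}, 55, 221--232.

\refitem Tseitin, G.S. (1968). On the complexity of derivation in
propositional calculus. In \emph{Studies in Constructive Mathematics and
Mathematical Logic, Part II}, 115--125.

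\refitem Tucker, A. (1971). Matrix characterizations of circular-arc
graphs. \emph{Pacific Journal of Mathematics}, 39, 535--545.

\refitem Vorob'ev, N.N. (1962). Consistent families of measures and their
extensions. \emph{Theory of Probability and Its Applications}, 7, 147--163.

\refitem Yang, Y.-G., \& Qian, C. (2026). Generation of Bell facets and
exact quantum bounds. arXiv:2612.25647.

\refitem Zambrini Cruzeiro, E., \& Gisin, N. (2026). How many settings can
a tight Bell inequality require? arXiv:2611.37893.
\par
\endgroup
\end{document}
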